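# The hole lattice of graphs of girth at least five without star cutsets

Claude

*Autonomous unpublished manuscript*

A hole of a graph is a chordless cycle. A star cutset is a node whose removal, together with its neighbors, disconnects the graph.

In this paper we determine the integer lattice generated by the holes of a connected graph with girth at least five and no star cutset. It is the sublattice of the cycle lattice defined by one explicit equation for each 6-join. In particular, the hole lengths and the cycle lengths of such a graph have the same greatest common divisor. Taken modulo 4, this gives the decomposition theorem of Conforti and Rao for linear balanced matrices.

*Key words:* Balanced matrices, lattices, holes, decomposition.

## 1. Introduction

### 1.1. The main result and its implications

Let $G$ be a graph with edge set $E$, and identify each cycle with its incidence vector in $\mathbb Z^E$. The *cycle lattice* $\mathcal C(G)$ consists of the integer combinations of cycles. The *hole lattice* $\mathcal H(G)$ consists of the integer combinations of holes.

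Modulo 2, every cycle is a sum of holes. Over the integers this fails: a cycle with a unique chord $e$ equals $H_1+H_2-2e$, where $H_1,H_2$ are holes, and $2e$ need not belong to $\mathcal H(G)$. This is why a balanced matrix can contain odd cycles.

Let $Z=z_1,\dots,z_6,z_1$ be a hole of length six. Call $z_1,z_3,z_5$ its odd nodes and $z_2,z_4,z_6$ its even nodes. We say that $Z$ is a *6-join* if the following hold:

(a) No component of $G-Z$ has neighbors of both parities in $Z$.

(b) Some component of $G-Z$ is adjacent to all three odd nodes, and some component is adjacent to all three even nodes.

For $x\in\mathbb Z^E$, with indices modulo 6, let
$$\sigma_Z(x)=\sum_{i=1}^6(-1)^i\,x(z_iz_{i+1}).$$

Our main result is the following.

**Theorem 1.1.** *Let $G$ be a connected graph with girth at least five and no star cutset, and let $Z_1,\dots,Z_k$ be its 6-joins. Then*
$$\mathcal H(G)=\{x\in\mathcal C(G)\mid \sigma_{Z_1}(x)=\dots=\sigma_{Z_k}(x)=0\},$$
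*and $\mathcal C(G)/\mathcal H(G)\cong\mathbb Z^k$. In particular, every cycle is an integer combination of holes if and only if $G$ has no 6-join.*

When only lengths are considered, 6-joins cause no exception.

**Corollary 1.2.** *Let $G$ be a connected graph with girth at least five and no star cutset. If an integer $q$ divides the length of every hole, then $q$ divides the length of every cycle.*

For bipartite graphs and $q=4$, this is the main theorem of Conforti and Rao (1992). Their paper closes by asking for a more elementary proof. The proof given here is self-contained and treats all moduli and all edge weights at once.

For 3-edge-connected graphs the lattice can be written down directly.

**Corollary 1.3.** *Let $G$ be a 3-edge-connected graph with girth at least five and no star cutset. A vector $x\in\mathbb Z^E$ is an integer combination of holes if and only if its sum over the edges at each node is even and $\sigma_Z(x)=0$ for each 6-join $Z$. If there are $k$ 6-joins, the holes span a space of dimension $|E|-k$.*

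The next consequence makes no assumption on cutsets.

**Theorem 1.4.** *Let $q\ge3$. If a nonempty graph has girth at least five and all its hole lengths are divisible by $q$, then it has a node of degree at most two.*

An edge at such a node is not a chord of any cycle. Hence the edges of such a graph can be removed one at a time so that all hole lengths remain divisible by $q$. For girth at least five, this is the analogue for every modulus of the conjecture of Conforti and Rao (1992).

### 1.2. Balanced matrices and lattices

A $(0,1)$ matrix is represented by the bipartite graph that has a node for each row and column and an edge for each 1. The matrix is *linear* if this graph has no cycle of length four. It is *balanced* if every hole length is divisible by four. Berge (1972) showed that the packing and covering polytopes of a balanced matrix are integral. Truemper (1982) extended balancedness to $(0,\pm1)$ matrices, by requiring that the entries on each hole add up to a multiple of four. In both cases, balancedness says that a certain homomorphism from $\mathbb Z^E$ to $\mathbb Z_4$ vanishes on the hole lattice.

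After the linear case, Conforti, Cornuéjols and Rao (1999) decomposed all balanced $(0,1)$ matrices. Conforti, Cornuéjols, Kapoor and Vušković (2001) did the same for $(0,\pm1)$ matrices. The 6-join and the connected 6-hole of Section 6 come from the latter paper. These theorems allow cycles of length four, which ours does not, but they concern only the weights $\pm1$ modulo 4. Aboulker, Radovanović, Trotignon, Trunck and Vušković (2014) used them to find nodes of degree at most two in linear balanceable graphs. Their result contains the case $q=4$ of Theorem 1.4.

The cycle lattice is well understood, see Averkov, Chavez, De Loera and Gillespie (2021). The best known result of this type is the description of the perfect matching lattice by Lovász (1987). We know of no earlier description of the hole lattice for the graphs considered here.

Two steps of our proof adapt arguments of Conforti and Rao (1992): the analysis of a minimal cycle in Lemma 3.4, and the comparison of four cycles in Lemma 4.2. The other steps are shortened by working with arbitrary weights, since every edge whose doubled weight is zero can then be subdivided.

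## 2. Definitions and notation

Graphs are finite and simple. In Sections 3 to 8 they have girth at least five. The set $N[x]$ consists of node $x$ and its neighbors, and $x$ is a star cutset if $G-N[x]$ has at least two components.

A node *sees* a set $X$ if it has a neighbor in $X$. Two sets are *anticomplete* if they are disjoint and no edge joins them. The set of intermediate nodes of a path $P$ is its *interior* $P^*$. A path *through* $X$ is a chordless path whose interior is contained in $X$.

A *theta* consists of three paths with the same two ends, any two of which form a hole.

A *weighting* is a map $w$ from $E$ to an abelian group. The weight of a path or cycle is the sum of the weights of its edges. We write $f=2w$ throughout. An edge $e$ is *live* if $f(e)\neq0$ and *dead* otherwise.

A weighting is *null* if every hole has weight zero. A null weighting is *reduced* if every edge whose ends both have degree at least three is live.

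## 3. Null weightings and minimal cycles

**Lemma 3.1.** *Let $w$ be null.*

(i) *If $P$ is one of the three paths of a theta, then $f(P)=0$.*

(ii) *If a node $x$ outside a hole has neighbors $x_1,\dots,x_n$ on it, with $n\ge2$, then $\sum_i f(xx_i)=0$.*

**Proof.** For (i), add the weights of the two holes containing $P$ and subtract that of the third. For (ii), add the weights of the $n$ holes formed by $x$ and the paths between its consecutive neighbors, and subtract that of the given hole. □

**Lemma 3.2.** *Let $G$ be connected, with a cycle and no star cutset. Then $G-S$ is connected whenever $z\in S\subseteq N[z]$.*

**Proof.** Suppose a node $x$ has a unique neighbor $y$, and let $z$ be another neighbor of $y$. Then $x$ is isolated in $G-N[z]$, so the node set of $G$ is $N[z]\cup\{x\}$. By the girth, $G$ is a tree, a contradiction.

So all degrees are at least two. For any $z$, every neighbor of $z$ therefore sees the connected graph $G-N[z]$. □

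**Lemma 3.3.** *Let $G$ be as in Lemma 3.2, let $w$ be null, and let $xy$ be a dead edge. Form $G'$ by replacing $xy$ with a path $x,x',y',y$ whose edges have weights $w(xy),0,0$. Then the new weighting is null, $G'$ has no star cutset, and every 6-join of $G'$ is a 6-join of $G$.*

**Proof.** A hole of $G'$ corresponds either to a hole of $G$ or to a cycle of $G$ whose unique chord is $xy$. In the second case its weight is $-f(xy)=0$.

If $z\notin\{x,x',y',y\}$, then $N[z]$ contains at most one of $x,y$, so $G'-N[z]$ is connected. For $z=x$ apply Lemma 3.2 with $S=N_G[x]\setminus\{y\}$, and for $z=x'$ apply it with $S=\{x\}$. The cases $z=y$ and $z=y'$ are symmetric.

The nodes of a 6-join $Z$ of $G'$ have degree at least three, so $Z$ is a cycle of $G$. By the girth, $xy$ is not a chord of $Z$. Hence corresponding components of $G-Z$ and $G'-Z$ have the same neighbors in $Z$. □

**Lemma 3.4.** *Let $w$ be null and let $C$ be a shortest cycle of nonzero weight. Then $C$ has a unique chord $uv$. No node outside $C$ that is adjacent to $u$ or $v$ has a second neighbor on $C$.*

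**Proof.** A *shortcut* is a chord of $C$, or a path of length two that meets $C$ exactly in its ends. By the girth, a shortcut $P$ is shorter than both paths of $C$ between its ends. It therefore splits $C$ into two cycles of weight zero, and
$$w(C)=-f(P).$$

Since $C$ is not a hole, it has a chord $e=uv$. Let $P$ be another shortcut.

If the ends of $e$ and $P$ are not four distinct nodes alternating on $C$, then $e$ and $P$ split $C$ into three shorter cycles. If the ends alternate and $P$ is a chord, there are two cycles that use $e$, $P$ and two opposite paths of $C$. Their lengths are at least five and add up to $|C|+4$, so both are shorter than $C$.

In both cases $w(C)=-f(e)-f(P)=2w(C)$, a contradiction. This proves both assertions. □

## 4. The bridges of a live edge

In Sections 4 and 5, $w$ is a reduced null weighting and $uv$ is an edge whose ends have degree at least three. We put $\varphi=f(uv)$, so $\varphi\ne0$.

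### 4.1. Terminals and links

The neighbors of $u$ other than $v$ are *red*, and the neighbors of $v$ other than $u$ are *blue*. Red and blue nodes are *terminals*. The components of $G-(N[u]\cup N[v])$ are *bridges*. By the girth, no two terminals are adjacent, and a node of a bridge has at most one neighbor of each color.

For a terminal $t$, let $w_t$ be the weight of the edge from $t$ to $\{u,v\}$, and let $f_t=2w_t$. If $t$ has degree at least three, then $f_t\neq0$.

A *link* is a path through a bridge between two distinct terminals. It is *mixed* if its ends have different colors. A mixed link is *pure* if no terminal other than its ends sees its interior. The interior of every mixed link contains the interior of a pure link: take a shortest subpath seen by both colors.

A link $L$ with ends $s,t$ forms a hole with $u$, with $v$, or with both. Hence
$$w(L)=\begin{cases}-w_s-w_t-w(uv)&\text{if $L$ is mixed,}\\ -w_s-w_t&\text{otherwise.}\end{cases}\tag{1}$$

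**Lemma 4.1.**

(i) *If a hole avoids $u$ and $v$ and is a union of links, exactly two of them mixed, then $\varphi+\sum f_t=0$, where $t$ ranges over its terminals.*

(ii) *If a hole contains $v$ and a red node but not $u$, then $\varphi+\sum f_t=0$, where $t$ ranges over its red nodes. The same holds with $u,v$ and the colors exchanged.*

**Proof.** For (i), add equation (1) over the links. For (ii), apply Lemma 3.1(ii) to $u$. □

**Lemma 4.2.** *Let $a,b$ be distinct red nodes and $c,d$ distinct blue nodes. There is no node $x$, with paths $P_a,P_b,P_c,P_d$ from $x$ to $a,b,c,d$, such that $P_s\cup P_t$ is a link for all $s\in\{a,c\}$ and $t\in\{b,d\}$.*

**Proof.** The $ab$-link and the $cd$-link would have the same total weight as the $ad$-link and the $cb$-link. By (1), this gives $\varphi=0$. □

### 4.2. A one-bridge theorem

**Theorem 4.3.** *Suppose that neither $u$ nor $v$ is a star cutset, and that two pure links have different pairs of ends. Then there is only one bridge.*

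**Proof.** Suppose there are at least two bridges. Two bridges *share* a terminal if it sees both. A shared terminal $t$ has degree at least three, so $f_t\ne0$.

The *red graph* has the bridges as its nodes, two being adjacent if they share a red node. It is connected because $G-N[v]$ is connected. The *blue graph* is defined in the same way and is also connected. In particular, every bridge is seen by both colors.

Let a terminal $s$ see a bridge $D$. A terminal $t$ of the other color is a *partner* of $s$ in $D$ if there is a link from $s$ to $t$ through $D$ in which only the last intermediate node has a neighbor of the color of $t$. If a connected set $Y\subseteq D$ is seen by $s$ and by the other color, then a shortest path in $Y$ gives a partner of $s$ that sees $Y$. In particular, partners exist.

*Claim 1. If $s$ has a partner $t$ in one bridge and a partner $t'\ne t$ in another, then $f_s=-\varphi$.*

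*Proof.* Say $s$ is red. The two links form a hole with $v$, and Lemma 4.1(ii) applies.

We now consider two cases.

*Case 1. Some two bridges share both a red and a blue node.*

If bridges $D,D'$ share a red node $a$ and a blue node $c$, an $ac$-link through each of them gives a hole. Thus $f_a+f_c+\varphi=0$, and neither $f_a$ nor $f_c$ equals $-\varphi$.

By Claim 1, every terminal shared by $D$ and $D'$ therefore has a single partner, the same in all bridges that it sees. This partner is again shared by $D$ and $D'$.

Take a link from a red node shared by $D,D'$ to its partner $c$, as in the definition of a partner. Its last intermediate node with a red neighbor gives a pure link ending in $c$. Call the red end of this pure link $a$. Then $a$ and $c$ are the unique partners of each other. They see the same set $\mathcal D$ of bridges, and $|\mathcal D|\ge2$.

By the girth, $a$ and $c$ have at most one common neighbor. If there is one, call it $x$. Say that $x$ *reaches* a terminal $t\notin\{a,c\}$ if some path from $x$ to $t$ through its bridge has an interior seen by neither $a$ nor $c$. By Lemma 4.2, $x$ does not reach both colors. By symmetry, we assume that it reaches no red node.

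*Claim 2. Every pure link through a bridge of $\mathcal D$ has ends $a,c$.*

*Proof.* Let $L$ be a counterexample, with red end $b$ and blue end $d$. Uniqueness of partners gives $b\ne a$ and $d\ne c$. In the bridge, take a shortest path $P$ from a node $y$ adjacent to $a$ or $c$ to $L^*$. Then $y$ is the only node of $Y=P\cup L^*$ adjacent to $a$ or $c$.

If $y$ is adjacent to both, then $y=x$ reaches $b$. If $y$ is adjacent to $a$ only, then $Y$ gives a partner of $a$ other than $c$. If $y$ is adjacent to $c$ only, then $Y$ gives a partner of $c$ other than $a$. All three are impossible, and the claim follows.

By hypothesis, some bridge is therefore not in $\mathcal D$. Since the red graph is connected, some red node $b$ is shared by bridges $D_1\in\mathcal D$ and $D_2\notin\mathcal D$. Note that $b\neq a$.

Take a link $L_1$ from $b$ to a partner in $D_1$, and a link $L_2$ from $b$ to a partner $d$ in $D_2$. By Claim 2, $L_1$ ends in $c$ and $a$ sees $L_1^*$. Since $d\ne c$, Claim 1 gives $f_b=-\varphi$.

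The first neighbor of $a$ on $L_1$ is not its last intermediate node, since otherwise $x$ reaches $b$. So there is an $ab$-link through $D_1$ whose interior is seen by no blue node. This link, the link $L_2$, and a pure $ac$-link through another bridge of $\mathcal D$ form a hole with $v$. Lemma 4.1(ii) gives $f_a+f_b+\varphi=0$. Hence $f_a=0$, a contradiction.

*Case 2. No two bridges share both a red and a blue node.*

By Claim 1, every shared terminal $t$ has $f_t=-\varphi$.

A *chain* is a chordless path $E_0,\dots,E_l$ in the blue graph. For each $i\geq 1$ choose a blue node $d_i$ shared by $E_{i-1}$ and $E_i$. It sees no other bridge of the chain.

*Claim 3. If a red node $b$ sees both ends of a chain of length $l$, then $l\varphi=0$.*

*Proof.* By splitting the chain, we may assume that $b$ sees none of its intermediate bridges. Links through $E_0,\dots,E_l$ then form a hole with terminals $b,d_1,\dots,d_l$. Apply Lemma 4.1(i).

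The red graph is connected. It is not complete, since it has no edge in common with the blue graph. So it contains a chordless path $D,D',D''$. Let the red node $a$ be shared by $D,D'$, and the red node $a'$ by $D',D''$.

Let $c$ be a partner of $a$ in $D$, and $c'$ a partner of $a'$ in $D''$. Neither sees $D'$. If $c\neq c'$, the two links and an $aa'$-link through $D'$ form a hole with $v$, and Lemma 4.1(ii) gives $\varphi-2\varphi=0$. Hence $c=c'$, and $D,D''$ are adjacent in the blue graph.

Take a shortest chain $E_0,\dots,E_l$ from $E_0=D'$ to $\{D,D''\}$.

Suppose that $E_{l-1}$ is adjacent in the blue graph to only one of $D,D''$. Appending the other gives a chain of length $l+1$. Claim 3, applied to $a$ and to $a'$, gives $l\varphi=(l+1)\varphi=0$, a contradiction.

So $E_{l-1}$ is adjacent to both, and is therefore seen by neither $a$ nor $a'$. Let $E_i$ be the last of $E_0,\dots,E_{l-1}$ seen by $a$ or $a'$. There is a link through $E_i$ from $d_{i+1}$ to one of $a,a'$ whose interior the other does not see. By symmetry, assume that it ends in $a$.

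Claim 3, applied to the chain $E_i,\dots,E_{l-1},D$, gives $(l-i)\varphi=0$. On the other hand, this link can be continued along the chain $E_i,\dots,E_{l-1},D''$ to $a'$. The resulting path forms with $u$ a hole that has $l-i$ blue nodes. Lemma 4.1(ii) gives $\varphi-(l-i)\varphi=0$. Hence $\varphi=0$, a contradiction. □

## 5. Cycles with a unique chord

**Definition 5.1.** Let $Z$ be a hole of length six. An *odd (even) side* is a connected set of nodes outside $Z$ whose neighbors in $Z$ are exactly the three odd (even) nodes. The hole $Z$ is a *connected 6-hole* if it has an odd side and an even side that are anticomplete.

Every 6-join is a connected 6-hole.

**Theorem 5.2.** *Suppose that $uv$ is the unique chord of a cycle $C$ and that there is only one bridge. Then $G$ has a connected 6-hole.*

**Proof.** The graph $C-\{u,v\}$ consists of two anticomplete links, $L_1$ with ends $a,c$ and $L_2$ with ends $b,d$, where $a,b$ are red. In the bridge, take a shortest path $p_1,\dots,p_k$ outside $C$ such that $p_1$ sees $L_1^*$ and $p_k$ sees $L_2^*$.

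Let $i$ be the smallest index such that $p_i$ is adjacent to $b$ or $d$, with $i=k$ if there is none. Let $j$ be the largest index such that $p_j$ is adjacent to $a$ or $c$, with $j=1$ if there is none. Put
$$A=L_1^*\cup\{p_1,\dots,p_{i-1}\},\qquad B=L_2^*\cup\{p_{j+1},\dots,p_k\}.$$

If $j\le i$, join $p_j$ to $a,c$ through $L_1^*\cup\{p_1,\dots,p_{j-1}\}$ and to $b,d$ through $B$. These paths contradict Lemma 4.2. So $i<j$. The sets $A,B$ are connected and anticomplete, $b,d$ do not see $A$, and $a,c$ do not see $B$.

Lemma 4.2 with $x=p_j$ also shows that $p_j$ is not adjacent to both $a$ and $c$. Likewise $p_i$ is not adjacent to both $b$ and $d$. Exchanging the colors if necessary, assume that $p_i$ is adjacent to $d$.

Let $M_1$ be an $ad$-link through $A\cup\{p_i\}$. It forms a hole with $L_2$ and $u$, so Lemma 4.1(ii) gives $f_d=-\varphi$.

*Case 1. $p_j$ is adjacent to $a$.*

Let $M_2$ be an $ad$-link through $B\cup\{p_j\}$. It forms a hole with $L_1$ and $v$, so $f_a=-\varphi$. If $j\ge i+2$, then $M_1\cup M_2$ is a hole, and Lemma 4.1(i) gives $\varphi=0$.

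Hence $j=i+1$. Now $u,a,p_j,p_i,d,v,u$ is a connected 6-hole, with sides $A\cup\{c\}$ and $B\cup\{b\}$.

*Case 2. $p_j$ is adjacent to $c$.*

We show that this is impossible. A $cb$-link through $B\cup\{p_j\}$ forms a hole with $L_1$ and $u$, so $f_c=-\varphi$. By Lemma 4.1(ii), it follows that
$$\text{no hole containing $u$ and avoiding $v$ has $c,d$ as its only blue nodes.}\tag{2}$$
Let $R$ be a path from $p_i$ to $c$ through $A$.

*Case 2.1. $j\geq i+2$.*

The $cd$-links through $A\cup\{p_i\}$ and through $B\cup\{p_j\}$ form a hole. Lemma 3.1(ii), applied to $v$, gives $f_c+f_d=0$.

Let $W=\{p_{i+1},\dots,p_{j-1}\}$. Suppose that $d$ does not see $W$. Then $R$, the path $p_i,d,v,c$, and a path from $p_i$ to $c$ through $W\cup\{p_j\}$ form a theta. This gives $f(p_id)=-f_c-f_d=0$, although $p_i$ and $d$ have degree at least three. Hence $d$ sees $W$. By symmetry, so does $c$.

The set $W$ is anticomplete to $L_1^*\cup L_2^*$. If $a$ sees $W$, an $ac$-link through $W$ forms a hole with $L_1$. Lemma 4.1(i) then gives $f_a=0$, although $a$ has degree at least three. So $a$ does not see $W$, and by symmetry neither does $b$.

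Now $L_1$, a $cd$-link through $W$, $L_2$ and $u$ form a hole, contradicting (2).

*Case 2.2. $j=i+1$.*

The paths $R$ and $p_i,p_j,c$ and $p_i,d,v,c$ form a theta. Hence $f(p_id)+f_d=-f_c\ne0$.

Suppose some path from $p_i$ to $a$ through $A$ has an interior that $c$ does not see. Extended by $u,v$, it forms a theta with $p_i,d,v$ and $p_i,p_j,c,v$. This gives $f(p_id)+f_d=0$, a contradiction.

In particular, $a$ and $p_i$ are not adjacent. Take a shortest path in $A$ from a neighbor of $a$ to a neighbor of $c$ or $p_i$. By the girth, its last node is not adjacent to both, and by the preceding paragraph it is adjacent to $c$. So there is an $ac$-link through $A$ whose interior $p_i$ does not see.

By symmetry, there is a $bd$-link through $B$ whose interior $p_j$ does not see. These two links, the path $c,p_j,p_i,d$ and node $u$ form a hole, contradicting (2). □

## 6. Connected 6-holes and 6-joins

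Let $Z=z_1,\dots,z_6,z_1$ be a connected 6-hole, with anticomplete odd and even sides $X_1$ and $X_2$. We write $w_i=w(z_iz_{i+1})$ and $f_i=2w_i$.

**Lemma 6.1.** *If $w$ is null, then $f_i+f_{i+1}=0$ for all $i$.*

**Proof.** A node outside $Z$ has at most one odd neighbor. So each odd node is joined to another odd node by a path through $X_1$ whose interior the third odd node does not see.

If such a path joins $z_1$ and $z_3$, it forms a theta with $Z$, and $f_1+f_2=0$. Thus at least two of the sums $f_1+f_2$, $f_3+f_4$, $f_5+f_6$ vanish. So does the third, because $w(Z)=0$. The even side gives the other three equations. □

**Theorem 6.2.** *Let $G$ be a connected graph with no star cutset that has a reduced null weighting. Then every connected 6-hole of $G$ is a 6-join.*

**Proof.** The nodes of $Z$ have degree at least three, so every $f_i$ is nonzero. Choose the anticomplete sides with $X_1\cup X_2$ maximal.

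*Claim 1. No node $y\notin Z\cup X_1\cup X_2$ sees both sides.*

*Proof.* Suppose $y$ does. An *$i$-path* is a path from $y$ to $z_i$ through the side that $z_i$ sees. Any $i$-path and any $(i+1)$-path form a hole with the edge $z_iz_{i+1}$. So all $i$-paths have the same weight $\xi_i$, and $\xi_i+\xi_{i+1}=-w_i$. Hence
$$\xi_i+\xi_{i+3}=-w_i+w_{i+1}-w_{i+2}.$$

For distinct $i,j$ of the same parity, write $i\prec j$ if $z_j$ has no neighbor on some $i$-path. If $i\prec i+2$ and $i+3\prec i+1$, the two corresponding paths form a hole with $z_i,z_{i+1},z_{i+2},z_{i+3}$. Its weight is $f_{i+1}\neq0$, so this never happens.

In any set of indices of the same parity, some $i$ satisfies $i\prec j$ for all the others: take one with a shortest $i$-path. By the symmetries of $Z$, we may therefore assume that $1\prec5$ and $3\prec5$. Moreover $4\prec6$ or $6\prec4$. The first is excluded by taking $i=4$, and the second by taking $i=3$. The claim follows.

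*Claim 2. Let $Q$ be a path from $z_i$ to $z_{i+3}$ through $G-Z$ whose interior is anticomplete to the side that $z_i$ sees. Then $z_{i+2}$ or $z_{i+4}$ sees $Q^*$.*

*Proof.* Suppose not, and let $i=1$. A path from $z_3$ to $z_1$ through $X_1$ has weight $-w_1-w_2$, and it forms a hole with $Q$ and the edge $z_3z_4$. The same argument applies to $z_5$. Thus
$$w(Q)+w_3-w_1-w_2=0,\qquad w(Q)+w_4-w_5-w_6=0.$$
Subtracting the second equation from the first and adding $w(Z)=0$ gives $f_3+f_5+f_6=0$. By Lemma 6.1, $f_3=0$, a contradiction.

*Claim 3. $X_1$ and $X_2$ are components of $G-Z$.*

*Proof.* Suppose that a node $y\notin Z\cup X_1\cup X_2$ sees $X_2$, say. By Claim 1 it does not see $X_1$. By maximality it has an odd neighbor, say $z_1$. A path from $z_1$ to $z_4$ through $X_2\cup\{y\}$ now contradicts Claim 2.

Applying Claim 2 from both ends of a path, we obtain:

(∗) If a path joins opposite nodes of $Z$ through a component of $G-Z$ other than $X_1,X_2$, then its interior is seen by an odd node and by an even node that are not its ends.

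Together with the girth, this shows that no node outside $Z$ has two neighbors in $Z$.

Suppose that $Z$ is not a 6-join. Then some component $D$ of $G-Z$ is seen by both parities. Take a shortest path $T$ in $D$ from a node with an odd neighbor to a node with an even neighbor. Only the ends of $T$ have neighbors in $Z$, and by (∗) these neighbors are not opposite. So we may assume that the ends $t_1,t_2$ of $T$ are adjacent to $z_1,z_2$ respectively.

We apply Theorem 4.3 to the edge $z_1z_2$. The path $z_3,z_4,z_5,z_6$ is a pure link. By the girth, $T$ is a mixed link. Its interior contains that of a pure link, and $z_3$ is not an end of this link. Hence $G-(N[z_1]\cup N[z_2])$ is connected.

In that graph, take a shortest path $P$ from $T^*$ to a node $p$ adjacent to $z_4$ or $z_5$. This path lies in $D$. By the reflection of $Z$ that exchanges $z_1$ and $z_2$, assume that $p$ is adjacent to $z_5$. In the connected set $Y=T\cup P$, the only neighbors of $z_1,z_2,z_5$ are $t_1,t_2,p$ respectively, and $z_4$ has none.

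*Case 1. Some path joins $z_2$ to $z_5$ through $Y\setminus\{t_1\}$.*

By (∗), both $z_3$ and $z_6$ see its interior. A shortest subpath of the interior seen by both gives a path from $z_3$ to $z_6$ whose interior is seen by no other node of $Z$. This contradicts (∗).

*Case 2. Node $t_1$ separates $t_2$ from $p$ in $Y$.*

Then there is a chordless path that starts at $z_2$, follows $T$ to $t_1$, and continues through $Y$ to $z_5$. Follow it as far as the first neighbor of $z_6$, which comes after $t_1$. Then go to $z_6$, and return to $z_2$ through $X_2$.

This is a hole, and the neighbors of $z_1$ on it are $z_2,t_1,z_6$. By Lemmas 3.1(ii) and 6.1,
$$f(z_1t_1)=-f_1-f_6=0.$$
But $z_1$ and $t_1$ have degree at least three. This contradiction completes the proof. □

## 7. Hole Lattice Theorem

We first prove a weighted form of the theorem.

**Theorem 7.1.** *Let $G$ be a connected graph with girth at least five and no star cutset. Let $w$ be a null weighting in which every edge of every 6-join is dead. Then every cycle has weight zero.*

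**Proof.** Suppose not. Using Lemma 3.3, subdivide in turn each dead edge whose ends both have degree at least three. The hypotheses and the weights of cycles are preserved, so we may assume that $w$ is reduced. Then $G$ has no 6-join, since its edges would be both live and dead.

Let $C$ be a shortest cycle of nonzero weight. By Lemma 3.4, it has a unique chord $uv$, and the two components of $C-\{u,v\}$ are pure links. By Theorem 4.3, the edge $uv$ has only one bridge. By Theorem 5.2, $G$ has a connected 6-hole. By Theorem 6.2 this is a 6-join, a contradiction. □

**Proof of Theorem 1.1.** Let $Z$ be a 6-join. Its edges form an edge cut of $G$, one shore of which consists of the odd nodes and the components that they see. So a hole other than $Z$ meets $Z$ in a proper induced subgraph with an even number of edges.

These edges, if there are any, form a path of length two or four, or a pair of opposite edges. In each case $\sigma_Z$ vanishes on the hole. It also vanishes on $Z$. Thus $\sigma_Z$ is a null weighting with values in $\mathbb Z$.

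Let $Z'$ be a 6-join that has an edge in common with $Z$. Lemma 6.1, applied to $Z'$ and the weighting $\sigma_Z$, shows that every edge of $Z'$ belongs to $Z$. Hence $Z_1,\dots,Z_k$ are edge-disjoint.

Choose an edge $e_i$ of each $Z_i$, and let
$$\Lambda=\mathcal H(G)+2e_1\mathbb Z+\dots+2e_k\mathbb Z.$$
The natural map from $E$ to $\mathbb Z^E/\Lambda$ is a null weighting. By Lemma 6.1, every edge of every 6-join is dead in it. Theorem 7.1 gives $\mathcal C(G)\subseteq\Lambda$.

So every $x\in\mathcal C(G)$ can be written as $h+\sum_i2n_ie_i$ with $h\in\mathcal H(G)$, and then $\sigma_{Z_i}(x)=\pm2n_i$. This proves the description of $\mathcal H(G)$.

Finally, let $e_i=z_1z_2$. A path from $z_1$ to $z_3$ through an odd side forms a hole with $z_2$. A path from $z_2$ to $z_6$ through an even side forms a hole with $z_1$. The sum of these two holes is a cycle plus $2e_i$, so $2e_i\in\mathcal C(G)$. Hence $(\sigma_{Z_1},\dots,\sigma_{Z_k})$ maps $\mathcal C(G)$ onto $(2\mathbb Z)^k$, with kernel $\mathcal H(G)$. □

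**Proof of Corollary 1.2.** We may assume $q\geq1$. Give every edge the weight $1\in\mathbb Z_q$. This weighting is null. If $G$ has a 6-join, then $q$ divides 6, and by Lemma 6.1 it also divides 4. In that case all edges are dead. So Theorem 7.1 always applies. □

**Proof of Corollary 1.3.** For each edge $e$, the graph $G-e$ has two edge-disjoint paths $P_1,P_2$ between the ends of $e$. The vectors $P_1+e$, $P_2+e$ and $P_1+P_2$ are sums of cycles, so $2e\in\mathcal C(G)$. Hence $\mathcal C(G)$ consists of all integer vectors with an even sum at each node. Now apply Theorem 1.1. □

## 8. Nodes of degree at most two

The extremal choice in the following proof is adapted from Aboulker et al. (2014).

**Proof of Theorem 1.4.** Suppose that all degrees in $G$ are at least three. Consider the pairs $(B,Q)$ with the following properties:

(a) $B$ is an induced subgraph of $G$, and $Q$ consists of one node or two adjacent nodes of $B$.

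(b) The set $K$ of nodes of $B$ that are neither in $Q$ nor adjacent to $Q$ is nonempty, and each of its nodes has degree at least three in $B$.

The graph $G$ with any single node is such a pair. Choose a pair with $B$ smallest. Neighborhoods are now taken in $B$, and the nodes outside $Q\cup K$ are called terminals.

By minimality, $K$ is connected, every terminal sees $K$, and every node of $Q$ is adjacent to a terminal. So $B$ is connected. It has at most one node of degree one, and therefore has a cycle.

*Claim. $B$ has no star cutset.*

*Proof.* Suppose that $x$ is a star cutset. Since every terminal sees $K$, we have $x\notin Q$.

If $x\in K$, then $Q$ and the terminals outside $N[x]$ lie in one component of $B-N[x]$. Let $D$ be another component. Then $D\subseteq K$, and $(B[D\cup N[x]],\{x\})$ is a smaller pair.

So $x$ is a terminal, adjacent to some $u\in Q$. Choose a component $D$ of $B-N[x]$ that is disjoint from $Q$. Then $D\subseteq K\cup N[u]$. A terminal in $D$ has a neighbor in $K$, and by the girth this neighbor is not adjacent to $x$. Hence $D$ meets $K$, and $(B[D\cup N[x]],\{x,u\})$ is a smaller pair. The claim follows.

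By Corollary 1.2, every cycle of $B$ has length divisible by $q$. Since $q\ge3$, no cycle of $B$ has a chord. By Lemma 3.2, $B$ is 2-connected.

Dirac (1967) and Plummer (1968) proved that in a 2-connected graph in which no cycle has a chord, every cycle contains a node of degree two. Hence $K$ induces a tree.

A node of $K$ is adjacent to at most $|Q|\le 2$ terminals. So the tree has two leaves $x,y$, each adjacent to two terminals, and $Q=\{u,v\}$. Let $x$ be adjacent to $a,c$ and $y$ to $b,d$, where $a,b$ are neighbors of $u$ and $c,d$ are neighbors of $v$. The cycle $u,a,x,c,v,u$ shows that $q=5$.

If $a\neq b$ and $c\ne d$, then $uv$ is a chord of a cycle. Otherwise $B$ has a cycle of length four or six. Each of these is a contradiction. □

## 9. Concluding remarks and a conjecture

The conditions in Theorem 1.1 are needed. Two holes with a common edge give a graph that has a star cutset and no 6-join, and in which the two lattices differ. A 6-join can occur without a star cutset: take a hole of length six, and join one new node to its odd nodes and another to its even nodes by paths of length two.

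The girth cannot be lowered to four. The graph $R_{10}$ is a cycle of length ten with its five long diagonals, and it has no star cutset and no 6-join. Weights $+1$ on the cycle and $-1$ on the diagonals give every hole weight zero modulo 4, while the cycle itself has weight 2.

Thus Theorem 1.1 covers linear matrices but not all $(0,1)$ matrices, and it does not describe the hole lattice in the presence of star cutsets. For graphs with cycles of length four, the decomposition of balanced matrices suggests using *double star cutsets*. These are cutsets that contain two adjacent nodes $u,v$ and are contained in $N[u]\cup N[v]$. We propose the following, where 6-joins are meant in the wider sense of Conforti, Cornuéjols, Kapoor and Vušković (2001).

**Conjecture.** If a connected triangle-free graph has no double star cutset and no 6-join, then twice every cycle is an integer combination of holes.
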